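# Online Emergency Demand Response with Peak Charges: Asymptotically Optimal Auctions for Small, Short, Individually Profitable Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies online job auctions in a cloud whose power is capped by an emergency demand response (EDR) program and whose electricity bill has a volume charge and a peak charge. We assume that (i) jobs are small relative to the capacities, (ii) each job runs for at most $W$ slots, and (iii) every schedule of positive net value covers, with a margin, the peak charge it would cause alone. Let $\theta$ be the ratio of the largest unit value to the smallest unit margin. The guarantee of Zhou, Li and Wu (2018) for this problem is a logarithm times a factor that is unbounded even for one-slot jobs. We give a deterministic, truthful, polynomial-time auction whose competitive ratio in social welfare is $(W+1)(\ln\theta+\ln\ln\theta+O(1))$, up to an additive loss that vanishes with the job size. If hard deadlines are allowed and $W=\theta^{o(1)}$, no online algorithm, even a randomized one, beats $(1-o(1))(W+1)\ln\theta$. Without a peak charge, and with the number of resource types unrestricted, the optimal ratio is $\ln\theta+\ln\ln\theta+1+o(1)$.

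**Key Words and Phrases:** Cloud computing, demand response, peak charge, mechanism design, competitive analysis

## 1 INTRODUCTION

A power grid restrains a data center in two ways. During an emergency, an EDR contract caps the power available in each time slot. The tariff also adds to the price of energy a *peak charge*, proportional to the largest consumption in any slot. The caps are packing constraints, which online algorithms handle well. The peak charge is harder, because the cost of running a job now depends on which slot will eventually be the busiest.

Zhou et al. (2018) formulated the resulting auction problem, in which jobs with soft deadlines must be admitted, scheduled and priced on arrival. For volume charges alone, their Theorem 4.9 states a competitive ratio equal to the logarithm of the range of unit values. With a peak charge, their Theorem 5.9 multiplies such a logarithm by

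$$1+\alpha_2,\qquad \alpha_2=\max_i\frac{\bar P_i}{b_i-(w_i+1)\bar P_i}.\tag{1}$$

Here $b_i$ is the bid of job $i$, $w_i$ is its length, and $\bar P_i$ is the largest peak charge it could cause alone. The factor is unbounded, and it gives no guarantee unless every job can pay its peak charge $w_i+1$ times.

Our goal is to find what a peak charge really costs an online auction. We require only that a job can pay its peak charge once, with a margin. Without that requirement no finite ratio is possible in general. For small jobs of length at most $W$ and value range $\theta$ (Assumptions 1 and 2), we prove the following.

1. A deterministic, truthful, polynomial-time auction has ratio $\Gamma(\ln\theta+\ln\ln\theta+O(1))$, up to an additive loss that vanishes with the job size (Theorem 5.8). The factor $\Gamma$ never exceeds $W+1$, and it is smaller than (1) in the setting where (1) was derived.
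2. If hard deadlines are allowed and $W=\theta^{o(1)}$, the optimal ratio over all randomized online algorithms is $(1+o(1))(W+1)\ln\theta$ (Theorem 5.10). The lower bound needs only one server and two resource types.
3. Without a peak charge, and with arbitrarily many resource types, the optimal ratio is $\ln\theta+\ln\ln\theta+1+o(1)$ (Theorems 4.3 and 4.4). In particular, the bare logarithm stated by Zhou et al. cannot be attained.

The main idea is to keep one price system for each guess of the peak slot and let a user buy in whichever system is cheapest. This appears to divide the capacity among as many systems as there are slots. A peeling argument shows that, when every sale raises prices in all systems, they jointly consume only as much as $\Gamma$ of them. A reserve price then steers flexible jobs away from a common slot.

Section 2 reviews related work and Section 3 gives the model. Section 4 treats volume charges, and Section 5 adds the peak charge. Section 6 compares the guarantees, and Section 7 concludes.

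## 2 RELATED WORK

Exponential prices for online admission go back to Awerbuch et al. (1993). Bartal et al. (2003) use them in truthful auctions, and Buchbinder and Naor (2009) give the primal-dual analysis. For one knapsack with small items the optimal ratio is $1+\ln\theta$ (Zhou et al. 2008), and our lower bounds build on the random stopping rule used there. Yang et al. (2021) and Sun et al. (2022) obtain order-optimal logarithmic ratios for several dimensions and for departing items.

For reusable servers with reward range $R$ and integer durations up to $D$, Ekbatani et al. (2025) obtain $\ln(RD)+\ln\ln\max\{R,D\}+O(1)$, with a lower bound of $\ln(RD)+\Omega(1)$. Chen et al. (2026) extend this to drifting rewards. Our volume-only auction uses prices of the same shape, and we claim no novelty for it. We enumerate schedules by server and completion time as Zhou et al. (2017, 2018) do. Among these works, only Zhou et al. (2018) include a peak charge.

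Welfare maximization with separable production costs is studied by Blum et al. (2011), Huang and Kim (2015) and Tan et al. (2020). Chan et al. (2015) allow nonseparable costs such as convex polynomials with nonnegative coefficients. A peak charge belongs to neither class. Work on peak-aware online algorithms has mostly minimized the cost of serving a given demand (Zhang et al. 2015; Zhang et al. 2018; Bibbens et al. 2026). Such guarantees do not transfer to welfare, which is a difference of value and cost.

We write welfare as a minimum of linear functions, one per slot. This relates the problem to online max-min allocation, where the adversarial ratio is the number of agents and indivisible items force an additive loss (Kawase and Sumita 2022; Hajiaghayi et al. 2022). Our ratio is independent of the number of slots and holds under capacity and incentive constraints. The reserve price uses multiplicative weights (Arora et al. 2012) in the spirit of approachability (Blackwell 1956).

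## 3 SYSTEM MODEL

We use the model of Zhou et al. (2018). There are $T$ slots, $S$ servers and $K$ resource types. Server $s$ has $c_{ks}>0$ units of type $k$, and the EDR program allows power $E_t>0$ in slot $t$. We write $[T]=\{1,\dots,T\}$.

Users arrive one by one in order of their arrival slots $t_i$. Job $i$ needs $r_i^k\ge0$ units of each type $k$, not all zero, on one server for $w_i\le W$ slots. The slots need not be consecutive. The user privately knows a value $b_i$, a deadline $d_i$ and a nondecreasing lateness penalty $g_i$ with $g_i(0)=0$. The deadline is *hard* if any delay costs more than $b_i$.

A *schedule* $l$ of job $i$ is a server $s$ together with a set $A_l\subseteq\{t_i,\dots,T\}$ of $w_i$ slots. Put $r_l^k=r_i^k$ for $k\ge1$. We treat power as type $0$: the schedule draws $r_l^0=\sum_{k\ge1}\beta_{ks}r_i^k/c_{ks}$ in each of its slots, where $\beta_{ks}\ge0$.

A *row* $j$ is a capacity constraint, either for a type on a server in a slot or for the EDR cap of a slot. Let $a_{lj}$ be the fraction of row $j$ used by $l$.

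*Definition 3.1 (Truthful Auction).* An auction is truthful if reporting the true $(b_i,d_i,g_i)$ always maximizes user $i$'s value minus penalty and payment.

### 3.1 The Volume Charge Model

Energy costs $h_t\ge0$ per unit in slot $t$, so schedule $l$ has volume charge $C_l=r_l^0\sum_{t\in A_l}h_t$. Its *net value* is

$$v_l=b_i-g_i\big((\max A_l-d_i)^+\big)-C_l .$$

We call $l$ *useful* if $v_l>0$. Social welfare is the sum of $v_l$ over the accepted schedules.

### 3.2 The Volume and Peak Charge Model

With peak price $h_{peak}$, schedule $l$ alone would cause the peak charge $P_l=h_{peak}r_l^0$. Social welfare becomes

$$\sum_l v_l-\max_{t\in[T]}\sum_{l:\,t\in A_l}P_l,$$

with sums over the accepted schedules. We write ALG for the online welfare and OPT for the offline optimum.

**Assumption 1 (individually profitable jobs).** There are known constants $0<L_k\le U_k\le\theta L_k$ for $k=0,\dots,K$, with $\theta\ge3$, such that every useful schedule $l$ of every job $i$ satisfies

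$$v_l-P_l\ge w_i\sum_{k=0}^K L_kr_l^k,\qquad v_l\le U_kr_l^k\ \text{ whenever } r_l^k>0 .$$

Bounds for power follow from bounds for the other types. Take $L_0=\frac12\min L_kc_{ks}/\beta_{ks}$ and $U_0=\max U_kc_{ks}/\beta_{ks}$ over pairs with $\beta_{ks}>0$, and then halve the other $L_k$.

For a row $j$ of type $k$, let $\bar L_j$ and $\bar U_j$ be $L_k$ and $U_k$ times the capacity of the row. Assumption 1 then reads

$$\langle\bar L,a_l\rangle\le v_l-P_l,\qquad v_l\le\bar U_ja_{lj}\ \text{ whenever }a_{lj}>0.\tag{2}$$

**Assumption 2 (small jobs).** All $a_{lj}\le\varepsilon$, for a known $\varepsilon$.

Our auctions can use any further knowledge of the margins. A *profile* is a known sequence $1>\rho_1\ge\dots\ge\rho_W\ge0$ such that $P_l\le\rho_{w_i}v_l$ for every useful schedule. Its *peak factor* is

$$\Gamma=1+\rho_1+\rho_1\rho_2+\dots+\rho_1\rho_2\cdots\rho_W\le\min\Big\{W+1,\ \frac1{1-\rho_1}\Big\}.$$

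Assumption 1 gives $v_l-P_l\ge w_iv_l/\theta$, so $\rho_w=(1-w/\theta)^+$ is always a profile. For this default profile,

$$\Gamma\le\sum_{k\ge0}e^{-k^2/(2\theta)}\le1+\sqrt{2\theta}.\tag{3}$$

Without a peak charge we take all $\rho_w=0$, so that $\Gamma=1$.

*Definition 3.2 (Optimal Ratio).* A ratio $\alpha$ is achievable for a data center with given tariff and value bounds if, for each small $\varepsilon$, some randomized online algorithm guarantees $\mathrm{OPT}\le\alpha\,\mathbb E[\mathrm{ALG}]+o(1)$ under Assumptions 1 and 2. The $o(1)$ term tends to zero with $\varepsilon$, uniformly over inputs. Let $\alpha^*(\theta,W)$ be the infimum of the ratios achievable for all such data centers.

Table 1 lists the parameters of our auctions. All upper bounds assume that $\varepsilon$ is small enough that $\delta<1$.

**Table 1. Parameters**

| Symbol | Value | Role |
|---|---|---|
| $\zeta$ | $1/\ln\theta$ | price offset |
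| $\Lambda$ | $\ln(1+\theta/\zeta)$ | logarithmic price range |
| $\alpha_0$ | $(1+\zeta)\Lambda=\ln\theta+\ln\ln\theta+1+o(1)$ | ratio without a peak charge |
| $\delta$ | $\varepsilon\Gamma(\Lambda+1)$ | loss from job size |
| $\kappa$ | $\Gamma\Lambda/(1-\delta)$ | price growth rate |

## 4 ONLINE AUCTION DESIGN WITH VOLUME CHARGES

This section sets up the pricing tools and determines the baseline against which the peak charge is measured.

### 4.1 Social Welfare Maximization Problem

The offline problem selects at most one schedule per job, with $\sum_la_{lj}\le1$ in every row, to maximize $\sum_lv_l$. We use weak duality in the following form. If $u_i,p_j\ge0$ and $v_l\le u_i+\langle p,a_l\rangle$ for every schedule $l$ of every job $i$, then every feasible selection satisfies

$$\sum_lv_l\le\sum_iu_i+\sum_jp_j.\tag{4}$$

### 4.2 Online Auction Design

**Algorithm 1: Auction $\mathcal A_1$.** Start with all $p_j=0$. When user $i$ arrives:

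1. For each server and each possible last slot, find a schedule minimizing $C_l+\langle p,a_l\rangle$, and offer it at that price.
2. Sell the offer of largest reported utility if that utility is positive. Otherwise reject the job.
3. After selling $l$, increase each $p_j$ by $\kappa a_{lj}(p_j+\zeta\bar L_j)$.

All our auctions reject a report that violates the assumptions or the profile. None of them needs to test the capacities.

### 4.3 Theoretical Analysis

**(i) Correctness, Running Time, and Truthfulness.** The following lemma is stated for general $\Gamma$, for use in Section 5.

**Lemma 4.1.** *Let $y_0>0$ and $\bar y=e^\Lambda y_0$. Take finitely many pairs $a_i>0$ and $y_i\in[y_0,\bar y]$, and put $M(\xi)=\sum_{i:\,y_i\le\xi}\kappa a_iy_i$. If*

$$M(\xi)\le\Gamma\big((1+\kappa\varepsilon)\xi-y_0\big)\quad\text{for all }\xi\in[y_0,\bar y],\tag{5}$$

*then $\sum_ia_i\le1$.*

*Proof.* Since $1/y_i=1/\bar y+\int_{y_i}^{\bar y}\xi^{-2}d\xi$,

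$$\kappa\sum_ia_i=\frac{M(\bar y)}{\bar y}+\int_{y_0}^{\bar y}\frac{M(\xi)}{\xi^2}\,d\xi\le\Gamma\big((1+\kappa\varepsilon)(1+\Lambda)-1\big)=\Gamma\Lambda+\kappa\delta=\kappa.\qquad\square$$

**Theorem 4.2.** *Under Assumptions 1 and 2 with $h_{peak}=0$, $\mathcal A_1$ respects all capacities and EDR caps, runs in polynomial time, and is truthful.*

*Proof.* Fix a row $j$ and put $y_0=\zeta\bar L_j$. For each sale $i$ that uses $j$, let $a_i=a_{lj}$ and let $y_i=p_j+y_0$ just before the sale. Positive utility and (2) give $p_ja_{lj}\le v_l\le\bar U_ja_{lj}$. Hence $y_i\le(\theta+\zeta)\bar L_j=e^\Lambda y_0$.

The sum $M(\xi)$ is at most the value of $p_j$ after the last sale with $y_i\le\xi$. That value is $y_i(1+\kappa a_i)-y_0\le(1+\kappa\varepsilon)\xi-y_0$. Lemma 4.1 now gives feasibility.

For a fixed server, the price is additive over slots. The best schedule with a given last slot therefore adds the $w_i-1$ cheapest earlier slots from $t_i$ on.

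The offers do not depend on $(b_i,d_i,g_i)$, and a truthful user receives the best among them and rejection. No false report can do better. □

**(ii) Competitive Ratio.**

**Theorem 4.3.** *Under Assumptions 1 and 2 with $h_{peak}=0$, $\mathcal A_1$ satisfies $\mathrm{OPT}\le\frac{\alpha_0}{1-\delta}\mathrm{ALG}$.*

*Proof.* Let $u_i$ be the utility of user $i$. The penalty depends only on the last slot, so $u_i\ge v_l-\langle p,a_l\rangle$ for all schedules of job $i$. Prices only rise, so (4) applies to the final prices. Since $\kappa\ge1$, a sale increases the right side of (4) by

$$u_i+\kappa\langle p,a_l\rangle+\kappa\zeta\langle\bar L,a_l\rangle\le\kappa(1+\zeta)v_l.\qquad\square$$

The lower-order terms of $\alpha_0$ are necessary. In all lower bounds, $1/\varepsilon$ is an integer and a *batch* consists of $1/\varepsilon$ identical jobs. We describe a batch by its total demand and value.

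We bound the expected welfare of every deterministic algorithm on a random input. The bounds do not depend on $\varepsilon$, so by averaging they apply to randomized algorithms as in Definition 3.2.

**Theorem 4.4.** *Let $\theta\ge e^4$. If the number of resource types is unrestricted, no ratio below $1+\ln\theta+\ln(\ln\theta-3)$ is achievable for all data centers, even with $S=T=1$ and no electricity cost.*

*Proof.* Put $p_0=1/(\ln\theta-3)\le1$. Take a rational $\gamma\in(1,2)$ close to $1$, and let $H$ be the largest integer with $p_0\gamma^H\le\theta$.

There are $R$ rounds. For $x=1-H,\dots,R$, *generation* $x$ consists of $N\gamma^x$ resource types, where $N$ makes these numbers integers. Each type has capacity $1$, draws no power, and has $L_k=1$ and $U_k=\theta$.

In round $n$, generation $x$ is *active* if $0\le n-x\le H$, and each of its types then has *weight* $p_0\gamma^{n-x}$. Each of the $H+1$ active generations has total weight $Q_n=Np_0\gamma^n$.

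Partition the active types into groups as follows. A type of weight above $\theta/2$ stays alone. A type of weight $p\in[1,\theta/2]$ is joined by at most $\lfloor p\rfloor-1$ types of weight below $1$.

There are at most $(Q_n/p_0)\gamma/(\gamma-1)$ types of weight below $1$. Summing over the weight levels $p\in[1,\theta/2]$, the number of places for them is at least

$$\sum_p\frac{Q_n}{p}(p-2)\ge Q_n\Big(\frac{\ln(\theta/2)}{\ln\gamma}-1-\frac{2\gamma}{\gamma-1}\Big).$$

After multiplication by $(\gamma-1)/Q_n$, these two bounds tend to $\ln\theta-3$ and $\ln\theta-\ln2-2$ as $\gamma\to1$. So the partition exists when $\gamma$ is close enough to $1$. The total weight of each group is at least its size and at most $\theta$.

Round $n$ has one batch per group. The batch demands one unit of each type in the group, and its value is the weight of the group. Assumption 1 holds. The input stops after round $J$, where $\Pr[J\ge n]=\gamma^{1-n}$ for $n\le R$.

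Consider what a deterministic algorithm does on the full sequence. Capacity of generation $x$ that it allocates in round $n$ earns $\gamma^{1-n}p_0\gamma^{n-x}=p_0\gamma^{1-x}$ per unit in expectation, whatever $n$ is. Thus $\mathbb E[\mathrm{ALG}]\le(R+H)Np_0\gamma$.

Offline, accept all of round $J$. From each round $n<J$, also accept the batches of generation $n-H$. These types are alone in their groups and are never active again. Therefore

$$\mathbb E[\mathrm{OPT}]\ge\sum_{n<R}Q_n\big((H+1)\Pr[J=n]+\Pr[J>n]\big)=(R-1)Np_0\big((H+1)(\gamma-1)+1\big).$$

As $R\to\infty$, the ratio of the two bounds tends to $1+H(\gamma-1)/\gamma$. As $\gamma\to1$, this tends to $1+\ln(\theta/p_0)$. □

## 5 ONLINE AUCTION DESIGN WITH A PEAK CHARGE

We reformulate welfare in Section 5.1 and give a first auction in Section 5.2. Section 5.3 makes it robust to thin margins, and Section 5.4 proves the lower bounds.

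### 5.1 Social Welfare Maximization Problem

A *scenario* $\sigma\in[T]$ is a guess of the peak slot. The value of schedule $l$ in scenario $\sigma$ is

$$v_l^\sigma=v_l-P_l\mathbf 1[\sigma\in A_l].$$

If $G^\sigma$ is the sum of $v_l^\sigma$ over the schedules sold, then $\mathrm{ALG}=\min_\sigma G^\sigma$.

We keep a nondecreasing price vector $p^\sigma\ge0$ for each scenario. Using the prices at the arrival of user $i$, define

$$u_i^\sigma=\max\Big\{0,\ \max_l\big(v_l^\sigma-\langle p^\sigma,a_l\rangle\big)\Big\},$$

where $l$ ranges over the schedules of job $i$.

**Lemma 5.1.** *For every $\sigma$, the final prices satisfy $\mathrm{OPT}\le\sum_iu_i^\sigma+\sum_jp_j^\sigma$.*

*Proof.* OPT is at most the sum of $v_l^\sigma$ over the optimal schedules. Apply (4) to the values $v_l^\sigma$. □

It therefore suffices to bound this dual value by a multiple of $G^\sigma$ in all scenarios at once.

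### 5.2 A First Auction: One Price System per Scenario

**Algorithm 2: Auction $\mathcal A_2$.** Start with all $p_j^\sigma=0$. When user $i$ arrives:

1. Let $\phi(l,\sigma)=P_l\mathbf 1[\sigma\in A_l]+\langle p^\sigma,a_l\rangle$. For each scenario $\sigma$, server and possible last slot, find a schedule $l$ minimizing $C_l+\phi(l,\sigma)$. Offer the pair $(l,\sigma)$ at that price.
2. Sell the offer of largest reported utility if that utility is positive. Otherwise reject the job.
3. After selling $(l,\sigma)$, define the *exposed set* $X_i=A_l$ if $\sigma\notin A_l$, and $X_i=\emptyset$ otherwise. For every row $j$, compute $\Delta_j=\kappa a_{lj}(p_j^\sigma+\zeta\bar L_j)$. Then, for every scenario $\sigma'$, increase $p_j^{\sigma'}$ by $f^{\sigma'}\Delta_j$, where
$$f^{\sigma'}=1-\rho_{w_i}\mathbf 1[\sigma'\in X_i].$$

We record two facts. First, a positive $u_i^\sigma$ is attained by some offer $(l,\sigma)$, because the penalty depends only on the last slot. Second, every offer sold satisfies

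$$\langle p^\sigma,a_l\rangle<v_l^\sigma,\tag{6}$$

and so its schedule is useful.

**(i) Correctness, Running Time, and Truthfulness.** The next lemma is the key step. It says that the $T$ price systems consume a row no faster than $\Gamma$ independent ones would.

**Lemma 5.2 (Peeling).** *Fix a row $j$ and put $y_0=\zeta\bar L_j$. For each sale $i$ that uses $j$, with offer $(l,\sigma_i)$, let $a_i=a_{lj}$ and let $y_i=p_j^{\sigma_i}+y_0$ just before the sale. Then (5) holds.*

*Proof.* Fix $\xi\ge y_0$, put $Z=(1+\kappa\varepsilon)\xi-y_0$, and let $F_0=\{i:y_i\le\xi\}$. If $F_k$ is nonempty, let $z_{k+1}$ be the scenario of its latest sale, and put

$$F_{k+1}=\{i\in F_k:\ z_{k+1}\in X_i\}.$$

If $F_k$ is empty, let $F_{k+1}$ be empty too. Write $M_k=\sum_{i\in F_k}\kappa a_iy_i$, so that $M_0=M(\xi)$.

The exposed set of the latest sale in $F_k$ contains $z_1,\dots,z_k$. It does not contain $z_{k+1}$, because no sale exposes its own scenario. Hence the slots $z_1,z_2,\dots$ are distinct, and every job in $F_k$ has length at least $k$. In particular, $F_{W+1}=\emptyset$.

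Suppose $F_k$ is nonempty, and consider $p_j^{z_{k+1}}$ just after its latest sale $i$. This price equals $y_i(1+\kappa a_i)-y_0\le Z$.

By then every sale $i'\in F_k$ has contributed to this price. A sale outside $F_{k+1}$ contributed $\kappa a_{i'}y_{i'}$ in full. A sale in $F_{k+1}$ has length at least $k+1$, so it contributed at least the fraction $1-\rho_{k+1}$ of that amount. With $\rho_{W+1}=0$, we obtain

$$M_k\le Z+\rho_{k+1}M_{k+1}\qquad(0\le k\le W).$$

This also holds when $F_k$ is empty. Unrolling the recursion gives $M_0\le\Gamma Z$. □

**Theorem 5.3.** *Under Assumptions 1 and 2, $\mathcal A_2$ respects all capacities and EDR caps, uses $O(ST^2(K+T))$ arithmetic operations per job, and is truthful.*

*Proof.* By (6) and (2), a sale that uses row $j$ has $p_j^{\sigma_i}\le\bar U_j$, so $y_i\le e^\Lambda y_0$. Lemmas 5.2 and 4.1 give feasibility.

For each of the $ST$ pairs of a server and a scenario, computing the slot costs takes $O(KT)$ operations. Selecting the cheapest slots takes $O(T)$ for each last slot. The price update takes $O(KT^2)$. Truthfulness follows as in Theorem 4.2. □

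**(ii) Competitive Ratio.**

**Lemma 5.4.** *If $(l,\sigma)$ is sold, then $f^{\sigma'}v_l^\sigma\le v_l^{\sigma'}$ for every $\sigma'$. Moreover, $\sum_jp_j^{\sigma'}$ increases by at most*

$$\kappa f^{\sigma'}\big(\langle p^\sigma,a_l\rangle+\zeta v_l^\sigma\big)\le\kappa(1+\zeta)v_l^{\sigma'}.$$

*Proof.* If $\sigma\in A_l$, then $f^{\sigma'}=1$ and $v_l^\sigma=v_l-P_l\le v_l^{\sigma'}$. Otherwise, since $P_l\le\rho_{w_i}v_l$,

$$f^{\sigma'}v_l^\sigma=v_l-\rho_{w_i}v_l\mathbf 1[\sigma'\in A_l]\le v_l^{\sigma'}.$$

The second claim follows from the first, from $\langle\bar L,a_l\rangle\le v_l-P_l\le v_l^\sigma$, and from (6). □

**Theorem 5.5.** *Under Assumptions 1 and 2, $\mathcal A_2$ satisfies*

$$\mathrm{OPT}\le\Big(\max\Big\{\kappa,\frac1{1-\rho_1}\Big\}+\zeta\kappa\Big)\mathrm{ALG}.$$

*If $1/(1-\rho_1)\le\kappa$, this ratio is $\Gamma\alpha_0/(1-\delta)$.*

*Proof.* Let $\sigma'$ be the final peak slot, so that $G^{\sigma'}=\mathrm{ALG}$. A rejected user has $u_i^{\sigma'}=0$. A user who buys $(l,\sigma)$ has $u_i^{\sigma'}\le v_l^\sigma-\langle p^\sigma,a_l\rangle$.

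Write $f=f^{\sigma'}\ge1-\rho_1$. By Lemma 5.4 and (6), the sale increases the dual value of scenario $\sigma'$ by at most

$$\max\{1,\kappa f\}\,v_l^\sigma+\zeta\kappa fv_l^\sigma\le\big(\max\{1/f,\kappa\}+\zeta\kappa\big)v_l^{\sigma'}.$$

Sum over the sales and apply Lemma 5.1. □

### 5.3 An Improved Auction for Thin Margins

The term $1/(1-\rho_1)$ remains because, when capacity is plentiful, flexible users may all choose the same slot. We remove it with a reserve price that spreads the peak charge over the slots.

Let $B$ be a known upper bound on the net value of one job. By (2), we may take $B=\varepsilon\max_j\bar U_j$.

**Algorithm 3: Auction $\mathcal A_3$.** Start with all $p_j^\sigma=0$ and weights $\omega_\sigma=1$. When user $i$ arrives:

1. Put $\lambda_\sigma=\omega_\sigma/\sum_t\omega_t$ and $\lambda(A)=\sum_{t\in A}\lambda_t$.
2. Form the same offers as $\mathcal A_2$, but price $(l,\sigma)$ at $C_l+\max\{\phi(l,\sigma),\,P_l\lambda(A_l)\}$.
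3. Sell and update the prices as in steps 2 and 3 of $\mathcal A_2$.
4. Let $V_i^\sigma=v_l^\sigma$ if schedule $l$ was sold, and $V_i^\sigma=0$ if the job was rejected. Multiply each $\omega_\sigma$ by $1+\dfrac{u_i^\sigma/\Gamma-V_i^\sigma}{2B}$.

The offers and their prices are still independent of the user's private data, and (6) still holds. Hence Lemma 5.2, Theorem 5.3 and Lemma 5.4 hold for $\mathcal A_3$ with the same proofs. It remains to bound the $u_i^\sigma$.

**Lemma 5.6.** *For every user $i$, $\ \sum_\sigma\lambda_\sigma u_i^\sigma\le\Gamma\sum_\sigma\lambda_\sigma V_i^\sigma$.*

*Proof.* Let $\mu\ge0$ be the user's utility. If $l$ is sold, the reserve price gives

$$\mu\le v_l-P_l\lambda(A_l)=\sum_\sigma\lambda_\sigma V_i^\sigma .$$

If the job is rejected, both ends are zero. So it suffices to prove $\sum_\sigma\lambda_\sigma u_i^\sigma\le\Gamma\mu$.

Write $w=w_i$ and $\rho=\rho_w$. Let $\tau$ be the total $\lambda$-weight outside the $w$ heaviest slots. We claim that, for all $\sigma$,

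$$\mu\ge u_i^\sigma\big(1-\rho+\rho\max\{\lambda_\sigma,\tau\}\big).\tag{7}$$

We may assume $u_i^\sigma>0$. Take an offer $(l,\sigma)$ attaining it. The user could buy this offer, so

$$\mu\ge\min\{u_i^\sigma,\ v_l-P_l\lambda(A_l)\}.$$

If $\sigma\in A_l$, the second term is at least $v_l-P_l\ge u_i^\sigma$. If $\sigma\notin A_l$, it is at least $u_i^\sigma(1-\rho\lambda(A_l))$. In that case $1-\lambda(A_l)\ge\max\{\lambda_\sigma,\tau\}$, because $A_l$ misses $\sigma$ and has $w$ elements. This proves (7).

The function $\psi(x)=x/(1-\rho+\rho x)$ is concave on $[0,1]$. Use (7) with $\lambda_\sigma$ for the $w$ heaviest slots and with $\tau$ for the rest. Jensen's inequality gives

$$\sum_\sigma\lambda_\sigma u_i^\sigma\le\mu\Big(\psi(\tau)+\sum_{\sigma\text{ heaviest}}\psi(\lambda_\sigma)\Big)\le\mu(w+1)\,\psi\Big(\frac1{w+1}\Big)=\frac{\mu}{1-\rho+\rho/(w+1)}.$$

Finally, let $\Gamma'=1+\rho+\dots+\rho^w$. The profile is nonincreasing, so $\Gamma'\le\Gamma$. Since $\Gamma'\ge(w+1)\rho^w$,

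$$\Big(1-\rho+\frac\rho{w+1}\Big)\Gamma'=1-\rho^{w+1}+\frac{\rho\,\Gamma'}{w+1}\ge1.\qquad\square$$

**Lemma 5.7.** *For every $\sigma$, $\ \sum_iu_i^\sigma\le2\Gamma(G^\sigma+B\log_2T)$.*

*Proof.* Put $x=u_i^\sigma/(2\Gamma B)$ and $y=V_i^\sigma/B$. Both lie in $[0,1]$, so the multiplier of $\omega_\sigma$ satisfies

$$1+x-y/2\ge(1+x)(1-y/2)\ge2^{x-y}>0.$$

By Lemma 5.6, the total weight never increases, so $\omega_\sigma\le T$ at the end. Taking logarithms gives $\sum_iu_i^\sigma/(2\Gamma B)-G^\sigma/B\le\log_2T$. □

**Theorem 5.8.** *Under Assumptions 1 and 2 with $\delta<1$, $\mathcal A_3$ is a deterministic, truthful, polynomial-time auction that respects all capacities and EDR caps. It satisfies*

$$\mathrm{OPT}\le\Gamma\Big(\frac{\alpha_0}{1-\delta}+2\Big)\mathrm{ALG}+2\Gamma B\log_2T .$$

*If $\varepsilon\le1/\big((W+1)(\Lambda+1)^2\big)$, the coefficient of ALG is at most $(W+1)(\ln\theta+\ln\ln\theta+O(1))$.*

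*Proof.* Let $\sigma$ be the final peak slot, so that $G^\sigma=\mathrm{ALG}$. Lemma 5.4 gives

$$\sum_jp_j^\sigma\le\kappa(1+\zeta)G^\sigma=\frac{\Gamma\alpha_0}{1-\delta}G^\sigma.$$

Add Lemma 5.7 and apply Lemma 5.1. For the last claim, $\delta\le1/(\Lambda+1)$ implies $\alpha_0/(1-\delta)\le\alpha_0+2$. □

### 5.4 Matching Lower Bounds

The adversary hides two things: the scale of the values and the location of the peak. The algorithm must reserve capacity for every combination of the two.

**Lemma 5.9.** *Let $N\ge2$ be an integer, let $0<q<1$, and allow hard deadlines.*

*(a) If $\theta\ge4W^2N(3+\ln N)/q$, then $\alpha^*(\theta,W)\ge\dfrac{W\ln N}{1+q}$.*

*(b) If $\theta\ge4W^2N(3+\ln N)/q^{2W+1}$, then $\alpha^*(\theta,W)\ge\dfrac{1-q}{1+2q}(W+1)\ln N$.*

*Proof.* Set the margin to

$$m=\frac{q}{W(3+\ln N)}\ \text{ in (a)},\qquad m=\frac{q^{W+1}}{W(3+\ln N)}\ \text{ in (b)},$$

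and put $\nu=2W/m$. The hypotheses say that $2\nu N\le\theta$ in (a) and $2\nu Nq^{-W}\le\theta$ in (b).

*The data center.* Take $S=1$, $K=2$, $T=W+1$, $h_t=0$ and $h_{peak}=1$. Type 1 has capacity $1$ and draws no power. Each unit of type 2 draws one unit of power. The capacity of type 2 and the EDR caps exceed the largest possible total demand. Put

$$L_1=1,\quad U_1=\theta,\quad L_0=L_2=\frac m{4W},\quad U_0=U_2=2,$$

so that $U_0/L_0=4\nu\le\theta$. All deadlines are hard.

A *powered* job has type-1 demand $r$, type-2 demand and power $x>0$, and value $(1+m)x$. It satisfies Assumption 1 if $r=0$ or $\nu\le x/r\le\theta/2$, because then $W(L_0x+L_2x+r)\le mx$. Every powered job below is of this kind.

*The input.* Draw $J\in[N]$ with $\Pr[J\ge n]=1/n$, so that $\ln N\le\mathbb E[J]\le1+\ln N$. Independently draw a slot $\sigma$. Rounds $1,\dots,J$ arrive in slot 1. They are followed by a *closing batch* of powered one-slot jobs with $r=0$, whose arrival slot and deadline are both $\sigma$.

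We bound ALG by $G^\sigma$. Schedules that are not useful contribute nothing positive to $G^\sigma$, so we ignore them. The closing batch contributes at most $m$ times its power. Let $y_n$ be the type-1 demand that a deterministic algorithm accepts in round $n$ if that round occurs. Its decisions in the rounds do not depend on $\sigma$.

*Part (a).* Let $\sigma$ be uniform on $[W+1]$. Round $n$ is one powered batch with length $W$, deadline $W+1$, type-1 demand $1$ and power $\nu n$. The closing batch has power $\nu J$.

Offline, run round $J$ in all slots except $\sigma$, and run the closing batch in $\sigma$. The value exceeds $2\nu J$ and the peak is $\nu J$. So $\mathbb E[\mathrm{OPT}]\ge\nu\ln N$.

Online, a job accepted in the rounds avoids $\sigma$ with probability $1/(W+1)$. The capacity of type 1 gives $\sum_ny_n\le(W+1)/W$. Hence

$$\mathbb E[\mathrm{ALG}]\le\sum_n\frac1n\,\nu n\Big(m+\frac1{W+1}\Big)y_n+m\nu\,\mathbb E[J]\le\frac\nu W\big(1+mW(3+\ln N)\big)=\frac{\nu(1+q)}W .$$

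*Part (b).* Draw $\sigma\in[W+1]$ with $\Pr[\sigma>d]=q^d$ for $d=0,\dots,W$. Then $(1-q)q^d\le\Pr[\sigma=d+1]\le q^d$.

Round $n$ has $W+1$ batches, each with type-1 demand $1$.

- Batch $0$ uses only type 1. It has length $1$, deadline $1$ and value $\nu n\in[1,\theta]$.
- For $d=1,\dots,W$, batch $d$ is powered, with length $d$, deadline $d$ and power $\nu nq^{-d}$.

The closing batch has power $\nu Jq^{1-\sigma}$ and is omitted if $\sigma=1$.

Offline, accept batch $\sigma-1$ of round $J$ and the closing batch, if there is one. They occupy disjoint slots, so $\mathrm{OPT}\ge\nu Jq^{1-\sigma}$. Therefore

$$\mathbb E[\mathrm{OPT}]\ge\nu(1-q)(W+1)\ln N.$$

Online, every job from the rounds occupies slot 1, so $\sum_ny_n\le1$. Per unit of type-1 demand, batch $0$ of round $n$ contributes $\nu n$ to $G^\sigma$. Batch $d\ge1$ contributes in expectation

$$\nu nq^{-d}(m+q^d)\le\nu n(1+q).$$

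Round $n$ occurs with probability $1/n$, so the rounds contribute at most $\nu(1+q)$ in expectation. The closing batch contributes at most $m\nu W\,\mathbb E[J]\le\nu q$. Thus $\mathbb E[\mathrm{ALG}]\le\nu(1+2q)$. □

**Theorem 5.10.** *Under Assumptions 1 and 2, with hard deadlines allowed, if $\theta\to\infty$ and $1\le W=\theta^{o(1)}$, then*

$$\alpha^*(\theta,W)=(1+o(1))(W+1)\ln\theta,$$

*and $\mathcal A_3$ attains this ratio in the sense of Definition 3.2. For longer jobs:*

- *if $W\le\theta^{1/2-\eta}$ for a fixed $\eta>0$, then $\alpha^*(\theta,W)=\Theta(W\ln\theta)$;*
- *if $W\ge\sqrt\theta$, then $\alpha^*(\theta,W)$ lies between $\Omega(\sqrt\theta)$ and $O(\sqrt\theta\ln\theta)$.*

*Proof.* Both $\delta$ and $B$ tend to zero with $\varepsilon$. Theorem 5.8 and (3) therefore give

$$\alpha^*(\theta,W)\le\min\{W+1,\,1+\sqrt{2\theta}\}\,(\alpha_0+2),$$

which yields all the upper bounds.

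For the lower bounds, take $q=1/\ln\theta$ and the largest $N$ that Lemma 5.9 permits. If $W\le\sqrt{\ln\theta}$, part (b) applies with $\ln N=\ln\theta-O(W\ln\ln\theta)=(1-o(1))\ln\theta$. If $W>\sqrt{\ln\theta}$, then $W=(1-o(1))(W+1)$, and part (a) applies with $\ln N=\ln(\theta/W^2)-O(\ln\ln\theta)$. This proves the first two claims.

For the last claim, apply part (a) with $N=2$, $q=1/2$ and length bound $\lfloor\sqrt\theta/8\rfloor$. □

Neither the additive term of Theorem 5.8 nor the profitability requirement can simply be dropped.

**Proposition 5.11.** *Allow hard deadlines, and let $W=1$ and $T=2$. For arbitrarily small jobs:*

*(a) Without an additive term, no deterministic algorithm has ratio below $\theta/4$.*

*(b) If jobs may have $v_l=(1-\eta)P_l$ for some $\eta\in(0,1/2)$, no finite ratio is achievable.*

*Proof.* Use one resource type that draws one unit of power per unit, with $h_t=0$, $h_{peak}=1$ and ample capacity.

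(a) Put $\rho=1-2/\theta$ and use jobs of power $x$ and value $x/\rho$. They satisfy Assumption 1 with $U_k=1/\rho$ and $L_k=U_k/\theta$. The first job may run in either slot, and the algorithm must accept it to have a finite ratio. The second can run only in the slot chosen for the first. Then $\mathrm{ALG}\le2(1-\rho)x/\rho$, while $\mathrm{OPT}\ge x/\rho$.

(b) A batch of power $1$ must run in slot 1. With probability $\eta/(1-\eta)$, an equal batch follows in slot 2. An algorithm that accepts power $x$ in slot 1 earns at most $-\eta x$ without the second batch, and at most $(1-2\eta)x$ with it. Its expected welfare is at most $0$, while $\mathbb E[\mathrm{OPT}]$ is a positive constant. □

## 6 PERFORMANCE COMPARISON

We compare our guarantees analytically with those of Zhou et al. (2018).

**The logarithmic factor.** Their logarithm and our $\ln\theta$ both compare the largest unit value with the smallest margin left after electricity costs. They are not identical. Our upper bound on values is taken before the peak charge, and our range includes power because the EDR cap is itself a knapsack constraint.

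The two agree on the instances of Theorem 4.4, which use no power. Adding two jobs of size $\varepsilon$ per type makes $L_k$ and $U_k$ the exact extremes of every input and changes welfare by $O(\varepsilon)$. So the ratio stated in their Theorem 4.9 is not attainable by any online algorithm. The same holds for their Theorem 5.9 when the peak price is negligible. Their analysis takes the initial dual value to be zero, although their price function starts above zero. Theorem 4.4 shows that $\alpha_0$ is the correct replacement, up to $o(1)$.

**The peak factor.** Their derivation of (1) uses $h_t\le h_{peak}$ and $b_i>(w_i+1)\bar P_i$, and it counts no lateness penalty. In that setting $v_l\ge b_i-w_i\bar P_i$, so the constant sequence $\rho=\alpha_2/(1+\alpha_2)$ is a profile. For $\alpha_2>0$ it gives

$$\Gamma=(1+\alpha_2)(1-\rho^{W+1})<\min\{1+\alpha_2,\ W+1\}.$$

Suppose also that $h_t\le h_{peak}/2$, as in the tariff of their simulations. Then $v_l>(1+w_i/2)\bar P_i$, so $\rho_w=2/(w+2)$ is a profile, and

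$$\Gamma<\sum_{k\ge0}\frac{2^{k+1}}{(k+2)!}=\frac{e^2-3}2<2.2 .$$

Here $1/(1-\rho_1)=3<2.2\Lambda$. By Theorem 5.5, $\mathcal A_2$ has ratio at most $2.2\,\alpha_0/(1-\delta)$ with no additive term, however large $\alpha_2$ and $W$ are.

## 7 CONCLUSION

We studied online EDR auctions for small, individually profitable jobs. When hard deadlines are allowed and job lengths are at most $W=\theta^{o(1)}$, a peak charge multiplies the worst-case optimal ratio by $W+1$, to leading order. A deterministic truthful auction attains this with an additive loss that vanishes with the job size. It keeps one price system per possible peak slot, and a peeling argument bounds their joint use of capacity.

Two questions remain open. We have not shown that $\Gamma$ is the best leading constant for a fixed profile bounded away from $1$. A logarithmic gap also remains for jobs of length about $\sqrt\theta$ or more.

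## REFERENCES

S. Arora, E. Hazan, and S. Kale. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing* 8.

B. Awerbuch, Y. Azar, and S. Plotkin. 1993. Throughput-competitive on-line routing. In *Proceedings of IEEE FOCS*.

Y. Bartal, R. Gonen, and N. Nisan. 2003. Incentive compatible multi unit combinatorial auctions. In *Proceedings of TARK*.

J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, and M. Hajiesmaili. 2026. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447.

D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

A. Blum, A. Gupta, Y. Mansour, and A. Sharma. 2011. Welfare and profit maximization with production costs. In *Proceedings of IEEE FOCS*.

N. Buchbinder and J. Naor. 2009. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34, 2.

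T-H. H. Chan, Z. Huang, and N. Kang. 2015. Online convex covering and packing problems. arXiv:1502.01802.

X. Chen, S. Wang, B. Zhou, and Y. Zhou. 2026. Online bipartite matching with reusable capacity under non-stationary rewards. arXiv:2608.18130.

F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh. 2025. Online job assignment. arXiv:2506.06893.

M. Hajiaghayi, M. Khani, D. Panigrahi, and M. Springer. 2022. Online algorithms for the Santa Claus problem. arXiv:2210.07333.

Z. Huang and A. Kim. 2015. Welfare maximization with production costs: A primal dual approach. In *Proceedings of ACM-SIAM SODA*.

Y. Kawase and H. Sumita. 2022. Online max-min fair allocation. In *Proceedings of SAGT*.

B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang. 2022. The online knapsack problem with departures. *Proc. ACM Meas. Anal. Comput. Syst.* 6, 3.

X. Tan, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang. 2020. Online combinatorial auctions for resource allocation with supply costs and capacity limits. *IEEE J. Sel. Areas Commun.* 38, 4.

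L. Yang, A. Zeynali, M. Hajiesmaili, R. Sitaraman, and D. Towsley. 2021. Competitive algorithms for online multidimensional knapsack problems. *Proc. ACM Meas. Anal. Comput. Syst.* 5, 3.

L. Zhang, Z. Li, C. Wu, and S. Ren. 2015. Online electricity cost saving algorithms for co-location data centers. In *Proceedings of ACM SIGMETRICS*.

Y. Zhang, M. Hajiesmaili, S. Cai, M. Chen, and Q. Zhu. 2018. Peak-aware online economic dispatching for microgrids. *IEEE Trans. Smart Grid* 9, 1.

R. Zhou, Z. Li, and C. Wu. 2018. An online emergency demand response mechanism for cloud computing. *ACM Trans. Model. Perform. Eval. Comput. Syst.* 3, 1, Article 5.

R. Zhou, Z. Li, C. Wu, and Z. Huang. 2017. An efficient cloud market mechanism for computing jobs with soft deadlines. *IEEE/ACM Trans. Netw.* 25, 2.

Y. Zhou, D. Chakrabarty, and R. Lukose. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *Proceedings of WINE*.
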